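# Optimal Readout of Constant-Depth Quantum Feature Spaces by Single-Qubit Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum feature map sends classical data into a space whose dimension is exponential in the number $N$ of qubits. An entangling circuit placed before the measurement gives a model access to all of this space, but universal approximation theorems do not say what that access is worth. We answer this question, in terms of the number of shots, for noiseless feature maps of constant depth and known gate layout. We prove that $O(\sqrt{N\log M}/\varepsilon+\log M/\varepsilon^2)$ shots of random single-qubit Pauli measurements predict any $M\ge2$ observables of norm at most one, however nonlocal, to accuracy $\varepsilon$. For small $\varepsilon$ and $M\le 2^N$, this is optimal already for product feature maps. It cannot be improved by separable measurements that depend on the observables, or by arbitrary entangled measurements that do not. At constant accuracy, the largest advantage of an entangling readout for one observable is therefore a factor $\Theta(\sqrt N)$. The running time of the classical post-processing is unrestricted.

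---

Many quantum machine learning (QML) models have two quantum parts [1,2]. A feature map encodes the input in a state of $N$ qubits. A trainable circuit then selects the observable to be measured. The encoding is often shallow, and sometimes a single layer of rotations. The trainable circuit can reach any of the $4^N$ Pauli features of the state, which is a common reason to expect more expressive power than classical features provide.

Goto, Tran, and Nakajima asked whether such models match or exceed the expressivity of classical models [3]. They proved the universal approximation property (UAP) for tensor-product feature maps, which they called the *parallel scenario*, and left open the lowest cost of reaching a given accuracy. Universality and error bounds are now known for several other architectures [4–6]. However, the approximators in the parallel scenario of Ref. [3] measure a product state in the computational basis, so they are functions of independent coin tosses. Universality alone thus says nothing about the value of the quantum feature space. To find that value, one must ask how many copies of the feature state are needed when the trainable circuit is replaced by simple measurements and classical processing.

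Existing results leave a wide gap. Classical shadows predict local observables from few shots, but their cost for a general observable is exponential in $N$ [7]. Without a restriction on the state, this cannot be avoided by any measurement chosen before the observable [8,9]. States of shallow circuits can be learned from polynomially many copies [10–13], but learning needs a number at least linear in $N$. Sublinear costs are known for extensive quasi-local quantities [14], and polynomial costs for entropies of short-range correlated states [15]. To our knowledge, no sublinear bound was known for arbitrary observables, even on pure product states.

In this Letter, we determine the cost for every noiseless feature map of constant depth and known layout. It grows as $\sqrt N$ in the worst case. Thus any prescribed observable can be predicted from quadratically fewer shots than are needed to learn the state. Our upper and lower bounds match in the number of qubits, the accuracy, and the number of observables, with no logarithmic loss. We then apply them to the expressivity of the parallel scenario. Complete proofs are in the Supplementary Material.

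*Quantum feature maps.—* A *layout* of depth $t$ is a list of $t$ layers, each consisting of disjoint single qubits and pairs of qubits. No lattice geometry is assumed. A feature map with this layout is $|\Psi(\boldsymbol x)\rangle=U(\boldsymbol x)|0\rangle^{\otimes N}$, where the unitary gates of $U(\boldsymbol x)$ occupy the prescribed positions and depend on $\boldsymbol x$ in any way. A model has the output

$$
f(\boldsymbol x)=\langle\Psi(\boldsymbol x)|\mathcal W^\dagger O\,\mathcal W|\Psi(\boldsymbol x)\rangle,\qquad \|O\|\le1. \tag{1}
$$

The circuit $\mathcal W$ is independent of $\boldsymbol x$ and may have any size, so we absorb it into $O$. Measuring $O$ directly gives $f(\boldsymbol x)$ to accuracy $\varepsilon$ in $O(\varepsilon^{-2})$ shots.

We use the term parallel scenario for one layer of single-qubit gates. The basic encoding of Ref. [3] is

$$
|x\rangle=e^{-i\arccos(\sqrt x)Y}|0\rangle=\sqrt x\,|0\rangle+\sqrt{1-x}\,|1\rangle,\qquad x\in[0,1]. \tag{2}
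$$

Constant depth also covers the entangling feature map of Ref. [1] on a graph of bounded degree, and any fixed number of repetitions of it.

*Readout schemes.—* A readout scheme receives $n$ copies of the feature state. It knows the layout and has no other access to the input. We consider two ways of giving up the trainable circuit.

A scheme is *separable* if each of its measurement operators is a sum of tensor products of positive operators, with one factor for each qubit position. That factor may act jointly on all $n$ copies of the qubit. The measurement may depend on the observables. All adaptive sequences of single-qubit measurements are of this kind.

A scheme is *measure-first* [9] if it produces a classical record before the observables are specified. Its measurement may be entangled across all $nN$ qubits.

The simplest member of both classes uses *Pauli shots*. In one such shot, every qubit of one copy is measured in an independent, uniformly random basis $X$, $Y$, or $Z$. The bases and outcomes are recorded.

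*Universal readout.—* Our main result shows that a short record of Pauli shots gives access to the entire feature space.

**Result 1 (Readout of arbitrary observables).** *For every $t$ there is a constant $C_t$ with the following property. Given a layout of depth $t$ on $N$ qubits, there is a rule that turns the record of $n$ Pauli shots into a Hermitian matrix $\hat\rho$. Let $|\Psi\rangle$ be any state prepared with this layout, let $0<\varepsilon\le1$, and let $O_1,\dots,O_M$, with $M\ge2$, be observables of norm at most one chosen independently of the record. If*

$$
n\ge C_t\left(\frac{\sqrt{N\log M}}{\varepsilon}+\frac{\log M}{\varepsilon^2}\right), \tag{3}
$$

*then, with probability at least $0.99$, $|\mathrm{Tr}(O_j\hat\rho)-\langle\Psi|O_j|\Psi\rangle|\le\varepsilon$ for all $j$.*

For example, two feature states placed side by side form a state of depth $t$ on $2N$ qubits. Taking the swap operator as the observable shows that the quantum kernel $|\langle\Psi(\boldsymbol x)|\Psi(\boldsymbol x')\rangle|^2$ can be estimated from $O(\sqrt N/\varepsilon+\varepsilon^{-2})$ Pauli shots on each state separately.

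With so few shots, $\hat\rho$ cannot in general be close to the true state in trace norm. We construct it as a signed mixture of states, in three steps.

First, we fit a rough circuit to the data and correct it by further gates, each a smooth function of one local reduced state. The corrections converge quadratically, in the manner of an iterated Schrieffer–Wolff transformation [16]. This step works even when the original gates cannot be identified from the state.

Second, we estimate each correction gate independently and cancel its leading bias by a signed combination of two unitary channels. This is jackknife bias reduction [17], applied gate by gate. Related ideas appear in the estimation of high-dimensional functionals [18] and in quantum error mitigation [19].

Third, we prove that the remaining errors do not accumulate coherently. First-order errors create nearly orthogonal excitations, and an observable of norm one sees them only at size $n^{-1/2}$ in total. Second-order errors add in quadrature to $\sqrt N/n$. A moment inequality for randomly perturbed circuits controls all higher orders.

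*Optimality.—* Neither class of readout schemes can improve on Eq. (3).

**Result 2 (Matching lower bound).** *There is an absolute constant $c>0$ with the following property. Let $0<\varepsilon\le1/40$ and $2\le M\le2^N$. Suppose that a scheme receives $n$ copies of $|x_1\rangle\otimes\cdots\otimes|x_N\rangle$. Suppose that, for every $\boldsymbol x\in[0,1]^N$ and every list of $M$ observables of norm at most one, it estimates all the expectation values to accuracy $\varepsilon$ with probability at least $2/3$. If the scheme is separable or measure-first, then*

$$
n\ge c\left(\frac{\sqrt{N\log M}}{\varepsilon}+\frac{\log M}{\varepsilon^2}\right). \tag{4}
$$

The observables that force the first term are products of swaps. Swap tests were used in Ref. [20] to prove a bound of the same shape for arbitrary pure states, with the Hilbert space dimension in place of $N$. Our separable bound uses transposition, as in quantum data hiding [21]. Our measure-first bound combines an information estimate with the hidden matching argument of Gavinsky *et al.* [22].

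*Parallel scenario.—* For a product feature map, the outcomes of Pauli shots are independent classical random variables. Replacing $\mathcal W$ by a function of these outcomes therefore gives a classical random-feature model. We can now compare the two kinds of model for each target function.

**Result 3 (Expressivity in the parallel scenario).**

*(i) Let $f$ be any model (1) on $N$ qubits in the parallel scenario. For every $n$, there is a function $h$ of the record of $n$ Pauli shots, with values in $[-1,1]$, such that*

$$
\mathbb E\,|h-f(\boldsymbol x)|^2\le C\left(\frac1n+\frac N{n^2}\right)\quad\text{for all }\boldsymbol x. \tag{5}
$$

*(ii) For even $d$, the function*

$$
g(\boldsymbol x)=\prod_{i=1}^{d/2}\left(\sqrt{x_{2i-1}x_{2i}}+\sqrt{(1-x_{2i-1})(1-x_{2i})}\right)^2 \tag{6}
$$

*is exactly such a model with $N=d$. Suppose that a separable measurement with outcomes in $[-1,1]$ acts on $N'$ qubits, each encoding one variable by Eq. (2), and that its mean is within $1/10$ of $g$ throughout $[0,1]^d$. Then $N'\ge c\,d^{3/2}$.*

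*Here $C$ and $c$ are absolute positive constants.*

At fixed accuracy and with bounded outputs, anything that $N$ qubits express in the parallel scenario can therefore be expressed by $O(N^{3/2})$ independent classical features. The exponent $3/2$ cannot be lowered. In this sense, the quantum feature space is strictly more expressive than its classical counterpart, and the largest gain is of order $\sqrt N$.

*Conclusion.—* We have found the optimal number of shots for reading out noiseless constant-depth feature maps without an entangling measurement adapted to the task. Random single-qubit measurements attain it.

These results concern the information that the features carry. Evaluating $\mathrm{Tr}(O\hat\rho)$ may take exponential classical time, so a computational advantage of $\mathcal W$ remains possible. Our constant $C_t$ grows very rapidly with the depth, and the proof uses both the purity of the state and the known layout. The dependence on the depth and the case of noisy encodings remain open.

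## References

1. V. Havlíček *et al.*, Nature **567**, 209 (2019).
2. M. Schuld and N. Killoran, Phys. Rev. Lett. **122**, 040504 (2019).
3. T. Goto, Q. H. Tran, and K. Nakajima, Phys. Rev. Lett. **127**, 090506 (2021); arXiv:2009.00298.
4. M. Schuld, R. Sweke, and J. J. Meyer, Phys. Rev. A **103**, 032430 (2021).
5. A. Pérez-Salinas *et al.*, Phys. Rev. A **104**, 012405 (2021).
6. L. Gonon and A. Jacquier, arXiv:2307.12904.
7. H.-Y. Huang, R. Kueng, and J. Preskill, Nat. Phys. **16**, 1050 (2020).
8. D. Grier, H. Pashayan, and L. Schaeffer, Quantum **8**, 1373 (2024).
9. C. Gyurik, R. Molteni, and V. Dunjko, arXiv:2311.12618.
10. N. Yu and T.-C. Wei, arXiv:2303.08938.
11. H.-Y. Huang *et al.*, in *Proceedings of STOC* (2024); arXiv:2401.10095.
12. Z. Landau and Y. Liu, arXiv:2410.23618.
13. H. Zhao *et al.*, PRX Quantum **5**, 040306 (2024).
14. C. Rouzé and D. Stilck França, Quantum **8**, 1319 (2024).
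15. B. Vermersch *et al.*, Phys. Rev. X **14**, 031035 (2024).
16. S. Bravyi, D. P. DiVincenzo, and D. Loss, Ann. Phys. **326**, 2793 (2011).
17. M. H. Quenouille, Biometrika **43**, 353 (1956).
18. V. Koltchinskii and M. Zhilova, Ann. Inst. H. Poincaré Probab. Statist. **57**, 351 (2021).
19. K. Temme, S. Bravyi, and J. M. Gambetta, Phys. Rev. Lett. **119**, 180509 (2017).
20. A. Anshu, Z. Landau, and Y. Liu, in *Proceedings of STOC* (2022); arXiv:2111.03273.
21. D. P. DiVincenzo, D. W. Leung, and B. M. Terhal, IEEE Trans. Inf. Theory **48**, 580 (2002).
22. D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, and R. de Wolf, SIAM J. Comput. **38**, 1695 (2008).
23. R. O'Donnell, *Analysis of Boolean Functions* (Cambridge University Press, 2014).
24. R. Latała, Ann. Probab. **34**, 2315 (2006).
25. M. Ledoux and M. Talagrand, *Probability in Banach Spaces* (Springer, 1991).

---

# Supplementary Material

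This supplement proves Results 1–3. Its equations and lemmas carry the prefix S.

## I. Notation and standard inequalities

We write $|0\rangle$ for the all-zero state and $\|T\|_{L^p}=(\mathbb E|T|^p)^{1/p}$. In Secs. I and II, the positive constants $C,c$ and those hidden in $O(\cdot)$ depend only on $t$, and may change from line to line. A quantity is *bounded* if it is at most $C$.

A *bounded circuit* has a bounded number of layers, each made of gates on disjoint sets of bounded size. It has at most $CN$ gates. If an operator $T$ acts on a set $S$ and $V$ is a bounded circuit, then $V^\dagger TV$ acts on the backward light cone of $S$, and $VTV^\dagger$ acts on the forward light cone. Light cones are always computed from the layout, and both have size at most $C|S|$. The reduced state of $V|0\rangle$ on sets with disjoint backward light cones is a product state.

We use the following standard inequalities [23, Chaps. 9–11]. If $T$ is a homogeneous multilinear polynomial of degree $k$ in independent standard Gaussians and $p\ge2$, then

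$$
\|T\|_{L^p}\le p^{k/2}\|T\|_{L^2}. \tag{S1}
$$

If $f(z)=\sum_S\hat f(S)z^S$ is a function on a discrete cube with the uniform measure, then

$$
\sum_S\lambda^{|S|}|\hat f(S)|^2\le\|f\|_{L^{1+\lambda}}^2\qquad(f\text{ real},\ 0<\lambda\le1), \tag{S2}
$$

$$
\mathbb E\big[|f|^2\ln|f|^2\big]\le2\sum_S|S|\,|\hat f(S)|^2\qquad(\mathbb E|f|^2=1). \tag{S3}
$$

Inequality (S1) extends to complex coefficients by separating real and imaginary parts. Inequality (S3) extends to complex $f$ by applying it to $|f|$.

We also use a counting fact. Let $\Lambda$ be a set of at most $k$ vertices in a graph of bounded degree. There are at most $C^k$ sets of at most $k$ vertices all of whose connected components meet $\Lambda$. Indeed, such a set is determined by the $O(k)$ membership decisions made while exploring it from $\Lambda$.

## II. Proof of Result 1

### A. A quadratically convergent local correction

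Let $Q_i=|1\rangle\langle1|_i$. For a set $X$ of qubits, let $a_X=\bigotimes_{i\in X}|0\rangle\langle1|_i$, with $a_\emptyset=I$.

Given a bounded circuit $V$, let $\mathcal S$ be the family of nonempty sets of qubits whose backward light cones intersect pairwise. These sets have bounded size, and each qubit belongs to a bounded number of them. Hence they can be arranged in a bounded number of layers of disjoint sets, in a way that depends only on the layout.

**Lemma S1.** *Let $|\phi\rangle=V|0\rangle$ satisfy $\|Q_i\phi\|\le\delta$ for all $i$. Put $c_X=\langle\phi|a_X|\phi\rangle$ and, in the order just chosen,*

$$
K=\prod_{X\in\mathcal S}\exp\big(c_Xa_X^\dagger-\bar c_Xa_X\big). \tag{S4}
$$

*Then $\|Q_iK^\dagger\phi\|\le C\delta^2$ for all $i$.*

*Proof.—* We may assume $\delta\le1$. For nonempty $X$ we have $|c_X|\le\|a_X\phi\|\le\delta$. Only a bounded number of gates enter $KQ_iK^\dagger$, and expanding them gives

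$$
KQ_iK^\dagger=Q_i-\sum_{X\in\mathcal S,\,X\ni i}\big(c_Xa_X^\dagger+\bar c_Xa_X\big)+O(\delta^2).
$$

The terms $\bar c_Xa_X\phi$ are $O(\delta^2)$. It is therefore enough to prove $\beta:=\|B\phi\|\le C\delta^2$, where

$$
B=Q_i-\sum_{X\in\mathcal S,\,X\ni i}c_Xa_X^\dagger .
$$

Clearly $\beta\le C\delta$.

We first show that, for every set $Y$ of bounded size,

$$
\langle\phi|a_YB|\phi\rangle=O(\delta^2). \tag{S5}
$$

On a bounded set, the reduced state of $\phi$ is within $O(\delta)$ of the all-zero state. Thus $\langle a_Ya_X^\dagger\rangle=\mathbf 1[X=Y]+O(\delta)$. The sum in $B$ therefore contributes $-c_Y+O(\delta^2)$ to (S5) when $i\in Y\in\mathcal S$, and $O(\delta^2)$ otherwise. For the term $\langle a_YQ_i\rangle$ there are three cases.

- If $i\in Y\in\mathcal S$, it equals $c_Y$.
- If $i\in Y\notin\mathcal S$, then $Y$ contains qubits $j,j'$ with disjoint backward light cones. Its modulus is at most $\|Q_jQ_{j'}\phi\|=\|Q_j\phi\|\,\|Q_{j'}\phi\|\le\delta^2$.
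- If $i\notin Y$, it equals $\langle Q_i\phi|a_Y\phi\rangle$. Its modulus is at most $\delta^2$, also when $Y$ is empty.

This proves (S5).

Next, $V^\dagger BV$ acts on a bounded set $S$. Put $T=BV\big(|0\rangle\langle0|_S\big)V^\dagger$. Then $T$ acts on a bounded set $R$, and

$$
T\phi=B\phi,\qquad \|T\|=\|V^\dagger BV|0\rangle\|=\beta.
$$

Expand $T|0\rangle_R=\sum_{Y\subseteq R}t_Ya_Y^\dagger|0\rangle_R$, where $|t_Y|\le\beta$. The operator $T-\sum_Yt_Ya_Y^\dagger$ has norm $O(\beta)$ and annihilates the range of $|0\rangle\langle0|_R$. The vector $\phi$ is within $O(\delta)$ of this range. Hence

$$
B\phi=\sum_{Y\subseteq R}t_Ya_Y^\dagger\phi+O(\delta\beta).
$$

Taking the inner product with $B\phi$ and using (S5), we get $\beta^2\le C\delta^2\beta+C\delta\beta^2$. Since $\beta\le C\delta$, it follows that $\beta\le C\delta^2$. ∎

### B. Gaussian perturbations of a circuit

The next lemma is the source of the factor $\sqrt N$. Moment bounds for Gaussian polynomials of a fixed degree are known in great generality [24]. We need to sum over all degrees, and give a direct argument.

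**Lemma S2.** *Let $S_1,\dots,S_L$ be nonempty sets of qubits, each meeting a bounded number of the others. For each $g$, let $E_{g\alpha}$ be a bounded number of operators on $S_g$ with $\|E_{g\alpha}\|\le2$ and $\langle0|E_{g\alpha}|0\rangle=0$. For a fixed order of the factors, define*

$$
v(z)=\prod_g\Big(I+\sigma\sum_\alpha z_{g\alpha}E_{g\alpha}\Big)|0\rangle .
$$

*Let $z,w$ be independent standard real Gaussian vectors, let $\|O\|\le1$, and let $p\ge2$ be even. If $\eta:=\sigma\sqrt p+\sigma^2\sqrt{p(L+p)}\le c$, then*

$$
\big\|\langle v(w)|O|v(z)\rangle-\langle0|O|0\rangle\big\|_{L^p}\le C\eta .
$$

*Proof.—* Form a graph on the pairs $(g,\alpha)$, joining two of them when their sets $S_g$ meet. It has bounded degree. We have $v(z)=\sum_A\sigma^{|A|}z^Ae_A$, where $e_A$ is the ordered product of the operators in $A$ applied to $|0\rangle$. We set $e_A=0$ if $A$ contains two vertices with the same $g$.

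Take two disjoint copies of the graph, with no edges between them. One carries the variables $z$ and the other the variables $w$. Write $y$ for all variables together. We must bound

$$
\sum_{D=A\sqcup B\ne\emptyset}\sigma^{|D|}\,y^D\,\langle e_B|O|e_A\rangle . \tag{S6}
$$

*Step 1: types.* In the subgraph induced by $D$, let $I$ and $I'$ be the sets of isolated vertices of $A$ and of $B$. Let $J=J_A\sqcup J_B$ be the rest of $D$. The *type* of $D$ is $(k,a,b,s)$, where $k=|D|$, $a=|I|$, $b=|I'|$, and $s$ is the number of components of $J$.

Fix a type. By complex conjugation we may assume $a\ge b$. Put $r=b+s$. Since $k\ge a+b+2s$, we have

$$
2r\le k. \tag{S7}
$$

*Step 2: near orthogonality.* Fix $J$ and let $I$ vary. The inner product of $e_{I\cup J_A}$ and $e_{\tilde I\cup J_A}$ vanishes unless every vertex of $\tilde I$ equals or neighbors a vertex of $I$. Otherwise one operator has support disjoint from all the others, and its zero expectation factors out. Each row of the Gram matrix thus has at most $C^k$ nonzero entries, each of modulus at most $4^k$. So the Gram matrix has norm at most $C^k$. The same holds for the vectors $e_{I'\cup J_B}$.

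*Step 3: decoupling.* Call a vertex of $D$ *active* if it lies in $I$ or is the first vertex, in a fixed ordering, of a component of $J$. Call the other vertices *passive*, and let $J^\circ$ be the passive part of $J$. There are $a+s$ active vertices and $m=k-a-s$ passive ones.

Color all vertices red or blue, independently and uniformly. With probability $2^{-k}$, the active vertices of $D$ are all red and its passive vertices are all blue. The terms of our type in (S6) therefore sum to $(2\sigma)^k$ times the average over colorings of

$$
T=\sum_J\sum_I y^Jz^I\langle u_J|O|e_{I\cup J_A}\rangle,\qquad u_J=\sum_{I'}w^{I'}e_{I'\cup J_B},
$$

where the sums are restricted to correctly colored sets. It suffices to bound $\|T\|_{L^p}$ for each coloring.

The vector $u_J$ involves only blue variables. As a function of the red variables, $T$ is homogeneous and multilinear of degree $a+s$. By the counting fact, each red monomial comes from at most $C^k$ pairs $(J,I)$. The Cauchy–Schwarz inequality and two uses of Step 2 give

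$$
\mathbb E_{\rm red}|T|^2\le C^k\sum_J(y^{J^\circ})^2\sum_I|\langle u_J|O|e_{I\cup J_A}\rangle|^2\le C^k\sum_J(y^{J^\circ})^2\|u_J\|^2\le C^kH,
$$

where $H=\sum_{J,I'}(y^{J^\circ\cup I'})^2$. By (S1),

$$
\|T\|_{L^p}\le C^kp^{(a+s)/2}\|H\|_{L^{p/2}}^{1/2}. \tag{S8}
$$

*Step 4: the passive variables.* Expand $H^{p/2}$ as a sum over sequences of $p/2$ pairs $(J,I')$. We have $\mathbb E\,y_\nu^{2j}=1\cdot3\cdots(2j-1)$. Hence the expectation of a term is a product of weights, in which each occurrence of a passive vertex $\nu$ has weight $1+2\mu_\nu$. Here $\mu_\nu$ is the number of its earlier occurrences in the sequence. At any position in the sequence, each weight is at most $p$, and the weights of all vertices sum to at most $CL+pk$.

Sum over one pair $(J,I')$ with the earlier pairs held fixed. The set $J\cup I'$ has $r$ components, and each contains a passive vertex. Choose one such vertex in each component. The total weight of these choices is at most $(CL+pk)^r/r!$. The set can then be completed in at most $C^k$ ways, and its other passive vertices contribute at most $p^{m-r}$. We sum in this way from the last pair to the first. Since $k^r/r!\le e^k$, we obtain

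$$
\|H\|_{L^{p/2}}\le C^kp^{m-r}(L+p)^r. \tag{S9}
$$

*Step 5: summation.* By (S7)–(S9), the terms of one type have total $L^p$ norm at most

$$
(C\sigma)^kp^{(k-r)/2}(L+p)^{r/2}=C^k(\sigma\sqrt p)^{k-2r}\Big(\sigma^2\sqrt{p(L+p)}\Big)^r\le C^k\eta^{\lceil k/2\rceil}.
$$

There are at most $(k+1)^3$ types with a given $k$. For $\eta\le c$, the sum over $k\ge1$ is at most $C\eta$. ∎

### C. Circuits with independently estimated gates

Let $\mathcal G_1,\dots,\mathcal G_L$ be the unitary channels of the gates of a bounded circuit, listed layer by layer. Fix $O$ with $\|O\|\le1$. For linear maps $\mathcal A_g$ acting on the same qubits as $\mathcal G_g$, put

$$
F(\mathcal A)=\mathrm{Tr}\big[O\,\mathcal A_L\circ\cdots\circ\mathcal A_1(|0\rangle\langle0|)\big],\qquad \eta_p=\sqrt{\frac pn}+\frac{\sqrt{pN}}n .
$$

**Lemma S3.** *Let $\hat{\mathcal G}_1,\dots,\hat{\mathcal G}_L$ be independent random real linear combinations of unitary channels on the qubits of the respective gates. Suppose that*

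$$
\mathbb E\hat{\mathcal G}_g=\mathcal G_g+O(n^{-2}),\qquad \hat{\mathcal G}_g=\mathcal G_g+i[h_g,\mathcal G_g(\cdot)]+O(\xi_g^2). \tag{S10}
$$

*Here $h_g$ is a Hermitian operator on these qubits, $\|h_g\|\le C\xi_g$, $0\le\xi_g\le C$, and $\Pr(\xi_g>s)\le Ce^{-cns^2}$. Then, for every even $p\ge2$ with $\eta_p\le c$,*

$$
\|F(\hat{\mathcal G})-F(\mathcal G)\|_{L^p}\le C\eta_p .
$$

*Proof.—* Put $\Delta_g=\hat{\mathcal G}_g-\mathbb E\hat{\mathcal G}_g$. We first prove

$$
\|F(\mathcal G+\Delta)-F(\mathcal G)\|_{L^p}\le C\eta_p, \tag{S11}
$$

and then restore the bias.

*Step 1: coordinates.* Fix $g$. For each nonidentity Pauli string $P$ on the qubits of this gate, let $\tilde P=P-\langle P\rangle I$. The expectation is taken in the ideal state just after gate $g$. The operators $I$ and $\tilde P$ form a basis with bounded condition number.

Expand $\Delta_g\circ\mathcal G_g^{-1}$ in the maps $\rho\mapsto A\rho B$, with $A$ and $B$ in this basis. The coefficient matrix is Hermitian, because the map preserves Hermiticity. Let $E_\alpha$ run over the operators $\tilde P$ and $i\tilde P$. Splitting the coefficients into real and imaginary parts gives

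$$
\Delta_g\circ\mathcal G_g^{-1}(\rho)=\sum_\alpha u_\alpha E_\alpha\rho+\sum_\beta u'_\beta\,\rho E_\beta^\dagger+\sum_{\alpha,\beta}r_{\alpha\beta}E_\alpha\rho E_\beta^\dagger+r_0\rho. \tag{S12}
$$

All these coefficients are real and have mean zero.

Adding a scalar to $h_g$ does not change its commutator. We may therefore take $h_g$ in the span of the $\tilde P$, and then the commutator contributes only to $u$ and $u'$. Consequently

$$
\Pr(|u_\alpha|>s),\ \Pr(|u'_\beta|>s)\le Ce^{-cns^2},\qquad \Pr(|r_{\alpha\beta}|>s),\ \Pr(|r_0|>s)\le Ce^{-cns}. \tag{S13}
$$

*Step 2: comparison with Gaussians.* We use symmetrization and contraction in the standard way [25]. Suppose that a real random variable $X$ has mean zero, that $Y$ is symmetric, and that $\Pr(|X|>s)\le \Gamma\Pr(|Y|>s)$ for all $s$, where $\Gamma\ge1$. Let $X'$ be a copy of $X$, let $\zeta$ be a uniform sign, and let $\chi$ be a Bernoulli variable with mean $1/\Gamma$, all independent. For every convex $\Phi$,

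$$
\mathbb E\Phi(X)\le\mathbb E\Phi(X-X')\le\mathbb E\Phi(2\zeta X)\le\mathbb E\Phi(2\Gamma\zeta\chi X)\le\mathbb E\Phi(2\Gamma Y). \tag{S14}
$$

The first three inequalities follow from convexity. The last holds because $|\chi X|$ is stochastically smaller than $|Y|$ and $\Phi(s)+\Phi(-s)$ is nondecreasing for $s\ge0$.

Now let $\mathbf X=(u_\alpha,u'_\beta,r_{\alpha\beta},r_0)$. This vector has bounded dimension $\kappa$. With independent standard Gaussians, let

$$
\mathbf Y=(\sigma z_\alpha,\ \sigma w_\beta,\ \sigma^2z_\alpha w_\beta,\ \sigma^2z_0w_0).
$$

We have $\Pr(|z|>s)\ge ce^{-s^2}$ and $\Pr(|zw|>s)\ge ce^{-2s}$. Choose $\sigma=C/\sqrt n$ with $C$ large enough. Then (S13) and (S14) give $\mathbb E\Phi(\kappa X_j)\le\mathbb E\Phi(Y_j)$ for every coordinate $j$ and every convex $\Phi$.

The coordinates of $\mathbf Y$ are distinct multilinear monomials. For $i\ne j$, some change of signs of the Gaussians fixes $Y_j$ and negates $Y_i$. Hence $\mathbb E[\mathbf Y\mid Y_j]=Y_j\mathbf e_j$, where $\mathbf e_j$ is the $j$th coordinate vector. For every convex $\Phi$ on $\mathbb R^\kappa$,

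$$
\mathbb E\Phi(\mathbf X)\le\frac1\kappa\sum_j\mathbb E\Phi(\kappa X_j\mathbf e_j)\le\frac1\kappa\sum_j\mathbb E\Phi(Y_j\mathbf e_j)\le\mathbb E\Phi(\mathbf Y).
$$

The function $|F(\mathcal G+\Delta)-F(\mathcal G)|^p$ is convex in the coefficients of each gate separately. By independence, we may replace $\mathbf X$ by $\mathbf Y$ one gate at a time, with fresh Gaussians, without decreasing its expectation. After this replacement, each ideal gate is followed by the map

$$
\rho\mapsto\Big(I+\sigma\sum_\alpha z_\alpha E_\alpha\Big)\rho\Big(I+\sigma\sum_\beta w_\beta E_\beta\Big)^\dagger+\sigma^2z_0w_0\,\rho .
$$

*Step 3: application of Lemma S2.* Give each gate its own ancilla in the state $|0\rangle$, and let $E_0$ be the Pauli operator $X$ on that ancilla. Including the index $0$ in both sums and tracing out the ancilla reproduces the map above.

Move every inserted operator to the beginning of the circuit by conjugating it with the preceding ideal gates. The resulting operators have norm at most two and zero expectation in $|0\rangle$. They act on the backward light cone of their gate and on its ancilla, and each of these sets meets a bounded number of the others. Lemma S2, applied with the conjugated observable and $L\le CN$, proves (S11).

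*Step 4: the bias.* The real span of the unitary channels on a bounded number of qubits has a fixed basis consisting of unitary channels. Expand $\mathbb E\hat{\mathcal G}_g-\mathcal G_g$ in this basis. The absolute values of the coefficients sum to at most $C/n^2$.

By multilinearity, $F(\hat{\mathcal G})-F(\mathcal G+\Delta)$ is a linear combination of values of $F$ with total absolute weight at most $(1+C/n^2)^L-1\le CN/n^2$. In each term, some gates are replaced by fixed unitary channels, and the others remain $\mathcal G_g+\Delta_g$. Steps 1–3 apply to this modified circuit, with zero noise on the replaced gates. So each such value has $L^p$ norm at most $1+C\eta_p\le2$. Since $N/n^2\le\eta_p$, the lemma follows. ∎

### D. The estimator

Let $|\Psi\rangle=U|0\rangle$. If a Pauli shot finds qubit $i$ in the state $|s_i\rangle$, then

$$
\bigotimes_{i\in R}\big(3|s_i\rangle\langle s_i|-I\big) \tag{S15}
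$$

is an unbiased estimate of the reduced state $\rho_R$ of $\Psi$ [7]. Its norm is bounded when $|R|$ is bounded.

*A rough circuit.* Use the first $\lfloor n/2\rfloor$ shots to estimate the reduced states on the forward light cones of the $N$ input qubits. Let $\mathcal E$ be the event that all these estimates have trace-norm error at most $n^{-1/4}$. Hoeffding's inequality gives

$$
\Pr(\mathcal E^c)\le CNe^{-c\sqrt n}\le C/n\qquad\text{when }n\ge\sqrt N. \tag{S16}
$$

Choose a circuit $\hat U$ with the given layout that minimizes the largest trace-norm discrepancy between these estimates and the reduced states of $\hat U|0\rangle$.

On $\mathcal E$, the reduced states of $\hat U|0\rangle$ and $\Psi$ on each of these light cones differ by at most $2n^{-1/4}$. The projector $\hat UQ_i\hat U^\dagger$ acts on the $i$th light cone and annihilates $\hat U|0\rangle$. Therefore $\phi_0=\hat U^\dagger\Psi$ satisfies $\|Q_i\phi_0\|\le\sqrt2\,n^{-1/8}$ for all $i$. From now on we condition on the first half of the shots.

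*Three corrections.* The state $\phi_0$ is prepared by the bounded circuit $\hat U^\dagger U$. Apply Lemma S1 three times, obtaining bounded circuits $K_j$ and states $\phi_j=K_j^\dagger\phi_{j-1}$. On $\mathcal E$, we have $\|Q_i\phi_3\|\le C/n$, and so $1-|\langle0|\phi_3\rangle|^2\le CN/n^2$. Hence $|\tilde\Psi\rangle=\hat UK_1K_2K_3|0\rangle$ satisfies

$$
\big\||\tilde\Psi\rangle\langle\tilde\Psi|-|\Psi\rangle\langle\Psi|\big\|_1\le C\sqrt N/n. \tag{S17}
$$

The layouts of the $K_j$ are known. Their coefficients are

$$
c_X^{(j)}=\langle\Psi|A_ja_XA_j^\dagger|\Psi\rangle,\qquad A_j=\hat UK_1\cdots K_{j-1}. \tag{S18}
$$

The operator in (S18) acts on a bounded set and depends on a bounded number of earlier coefficients. By induction on $j$, each gate $g$ of $K_1K_2K_3$ is a known function $G_g(\rho_{R_g})$ of the reduced state on a bounded set $R_g$. Each qubit belongs to a bounded number of the sets $R_g$.

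Formulas (S4) and (S18) still define a unitary $G_g(\mu)$ when $\rho_{R_g}$ is replaced by any Hermitian matrix $\mu$. They involve a bounded number of products, traces, and exponentials of matrices of bounded size. Thus the derivatives of $G_g$ up to order four are bounded for bounded $\mu$, uniformly in $\hat U$. Let $\mathcal G_g(\mu)$ be the corresponding unitary channel.

*Independent estimates.* Color the gates with a bounded number of colors, so that sets $R_g$ of the same color have disjoint backward light cones in $U$. Give each color its own batch of $2m$ of the remaining shots, where $m\ge cn$. The records on the sets $R_g$, each taken from the batch of its color, are then mutually independent.

Let $\mu_g'$ be the average of (S15) on $R_g$ over this batch, and let $\mu_g''$ be the average over its first $m$ shots. Define

$$
\hat{\mathcal G}_g=2\,\mathcal G_g(\mu_g')-\mathcal G_g(\mu_g''),\qquad \hat\rho=\hat U\,\Big[\hat{\mathcal G}_L\circ\cdots\circ\hat{\mathcal G}_1(|0\rangle\langle0|)\Big]\,\hat U^\dagger . \tag{S19}
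$$

This rule does not refer to any observable.

We check (S10). For an average $\bar\mu$ of $k$ independent samples, the covariance is proportional to $1/k$, and the third and fourth central moments are $O(k^{-2})$. Taylor's theorem gives

$$
\mathbb E\,\mathcal G_g(\bar\mu)=\mathcal G_g(\rho_{R_g})+\mathcal B_g/k+O(k^{-2}),
$$

where $\mathcal B_g$ does not depend on $k$. The terms $\mathcal B_g$ cancel in (S19), which proves the first condition.

The derivative of a family of unitary channels has the form $i[h,\mathcal G(\cdot)]$ with $h$ Hermitian. So the second condition holds with $\xi_g=\|\mu_g'-\rho_{R_g}\|+\|\mu_g''-\rho_{R_g}\|$. Hoeffding's inequality gives the required tail bound for $\xi_g$.

*Completion of the proof.* Lemma S3 and (S17) show that, conditionally on any first-half record in $\mathcal E$,

$$
\big\|\mathrm{Tr}(O\hat\rho)-\langle\Psi|O|\Psi\rangle\big\|_{L^p}\le C\left(\sqrt{\frac pn}+\frac{\sqrt{pN}}n\right) \tag{S20}
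$$

for every $\|O\|\le1$ and every even $p\ge2$ with $\eta_p\le c$.

Let $p$ be the least even integer above $\ln(200M)$. If $C_t$ in Eq. (3) is large enough, then $\eta_p\le c$ and the right side of (S20) is at most $\varepsilon/e$. By Markov's inequality, each observable has error above $\varepsilon$ with probability at most $e^{-p}\le1/(200M)$. By (S16), we may also assume $\Pr(\mathcal E^c)\le1/200$. A union bound proves Result 1. ∎

## III. Proof of Result 2

In this section and the next, all constants are absolute. Put $\ell=\lfloor\log_2M\rfloor$.

We use inputs with $\arccos\sqrt x=\pi/4+z\theta$, where $z=\pm1$ and $0\le\theta\le\pi/4$. After a fixed real rotation of every qubit, the encoded states are

$$
|\psi_z\rangle=\cos\theta\,|0\rangle+z\sin\theta\,|1\rangle .
$$

We work in this rotated basis.

In each construction below, the input depends on a uniformly random string $b\in\{\pm1\}^\ell$. There are observables $O_s$, indexed by $s\in\{\pm1\}^\ell$, such that

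$$
\langle O_b\rangle-\langle O_s\rangle>2\varepsilon\quad\text{whenever }\mathrm{dist}(s,b)>\ell/10. \tag{S21}
$$

Here $\mathrm{dist}$ is the Hamming distance. If the scheme succeeds, the string $s$ with the largest estimate is within distance $\ell/10$ of $b$. The expected fraction of wrong bits is then at most $1/3+(2/3)(1/10)=0.4$. Hence some bit of $b$ is guessed with probability at least $0.6$. The data available to the scheme under the two values of this bit must have total variation distance at least $0.2$.

### A. The second term

Put the first $\ell$ qubits in the states $|\psi_{b_i}\rangle$, with $\sin\theta=10\varepsilon/\sqrt\ell$, and fix the other inputs. On these $\ell$ qubits, let

$$
|W_s\rangle=\ell^{-1/2}\sum_is_iX_i|0\rangle,\qquad O_s=|0\rangle\langle W_s|+|W_s\rangle\langle0| .
$$

Then $\|O_s\|=1$ and $\langle O_s\rangle=20\varepsilon\,(\cos\theta)^{2\ell-1}\,(s\cdot b)/\ell$. Since $(\cos\theta)^{2\ell}\ge1-100\varepsilon^2\ge15/16$, condition (S21) holds.

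Changing one bit moves the $n$-copy state by at most $\sqrt n\,\sin2\theta\le20\varepsilon\sqrt{n/\ell}$ in trace distance. Therefore every scheme needs

$$
n\ge c\,\ell/\varepsilon^2. \tag{S22}
$$

### B. The first term

Let $m=\lfloor N/(4\ell)\rfloor$. We may assume that $m$ exceeds a large absolute constant, since otherwise (S22) already implies Eq. (4).

Form $\ell$ blocks, each with $2m$ left qubits and $2m$ right qubits, and fix any remaining inputs. In each block, choose $m$ disjoint pairs $(i,j)$ of a left and a right qubit, and attach a sign $w_{ij}$ to each pair. Put qubit $i$ in the state $|\psi_{z_i}\rangle$. The signs $z_i$ are uniformly random subject to

$$
z_iz_j=b_kw_{ij}\quad\text{for every pair }(i,j)\text{ in block }k.
$$

Let $O_s$ be the tensor product of one operator for each pair. For a pair in block $k$, this operator is the swap if $s_kw_{ij}=1$, and the swap conjugated by $Z_j$ otherwise. Its expectation is $1$ if $s_k=b_k$ and $\cos^22\theta$ otherwise. Choose $\sin^22\theta=40\varepsilon/(m\ell)$. Then

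$$
\langle O_s\rangle=(\cos2\theta)^{2m\,\mathrm{dist}(s,b)}\le e^{-40\varepsilon\,\mathrm{dist}(s,b)/\ell},
$$

and (S21) holds.

The $n$ copies of one qubit can be written as

$$
|\psi_z\rangle^{\otimes n}=\sqrt{1-q}\,|\bar0\rangle+z\sqrt q\,|\bar1\rangle,\qquad q=\frac{1-\cos^n2\theta}2\le\frac n2\sin^22\theta, \tag{S23}
$$

where $|\bar0\rangle$ and $|\bar1\rangle$ are real orthonormal vectors. Here $q\le20n\varepsilon/(m\ell)$.

We show that guessing a bit with probability $0.6$ requires $q\sqrt m>c$. This gives $n\ge c\,\ell\sqrt m/\varepsilon\ge c\sqrt{N\ell}/\varepsilon$, which together with (S22) proves Result 2. To study one bit, we reveal all information about the other blocks. This leaves a measurement on one block, which is separable if the original measurement was.

For separable schemes, we fix the pairs and take every $w_{ij}=1$. We also reveal the signs of the unpaired qubits.

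**Lemma S4.** *Consider $m\ge1$ independent pairs of systems in the states (S23), with signs uniformly random subject to $z_iz_j=b$. If $q\sqrt m\le c$, then every separable measurement has outcome distributions for $b=1$ and $b=-1$ within total variation distance $0.1$.*

*Proof.—* It is enough to consider a measurement with two separable operators $\Pi$ and $I-\Pi$. Replace each positive tensor factor $A$ in these operators by $(A+A^{\mathsf T})/2$. This is a linear map on the tensor product that fixes $I$, and it keeps both operators positive. It does not change their expectations in real product states. We may therefore assume that every factor is real and symmetric.

In the basis $|\bar0\rangle,|\bar1\rangle$, the average state of a pair is

$$
\omega_b=\tau\otimes\tau+b\,q(1-q)\,X\otimes X,\qquad\tau=\mathrm{diag}(1-q,\,q).
$$

The operator $Y$ is antisymmetric, so it has zero trace against every symmetric factor. Hence $\mathrm{Tr}(\Pi\,\omega_b^{\otimes m})=\mathrm{Tr}(\Pi\,\omega_b'^{\otimes m})$, where

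$$
\omega_b'=\tau\otimes\tau+b\,q(1-q)\,(X\otimes X-Y\otimes Y).
$$

Let $|v_b\rangle=(1-q)|\bar0\bar0\rangle+2bq|\bar1\bar1\rangle$. Direct calculation gives

$$
\omega_b'':=\omega_b'+3q^2|\bar1\bar1\rangle\langle\bar1\bar1|=|v_b\rangle\langle v_b|+q(1-q)\big(|\bar0\bar1\rangle\langle\bar0\bar1|+|\bar1\bar0\rangle\langle\bar1\bar0|\big).
$$

This operator is positive and has trace $1+3q^2$. A telescoping sum shows that

$$
\|\omega_b'^{\otimes m}-\omega_b''^{\otimes m}\|_1\le3mq^2(1+6q^2)^m=O(mq^2).
$$

Attaching three orthogonal flags to the three rank-one terms of $\omega''_{\pm1}$ gives purifications with squared norm $1+3q^2$ and inner product $1-5q^2$. Therefore

$$
\|\omega_{1}''^{\otimes m}-\omega_{-1}''^{\otimes m}\|_1\le2\sqrt{(1+3q^2)^{2m}-(1-5q^2)^{2m}}=O(q\sqrt m).
$$

These two bounds prove the lemma. ∎

For measure-first schemes, we choose the pairs and the signs $w_{ij}$ uniformly at random. Equivalently, the sign vector $z\in\{\pm1\}^{4m}$, the set of pairs, and the bit $b$ are independent and uniform, and $w_{ij}=b\,z_iz_j$. The measurement does not depend on the pairs or on $w$.

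**Lemma S5.** *If $m$ is large enough and $q\sqrt m\le c$, then the joint distributions of the outcome, the pairs, and $w$ for $b=1$ and $b=-1$ are within total variation distance $0.1$.*

*Proof.—* Refine the measurement so that its operators have rank one. Given an outcome $|e\rangle\langle e|$, the density of $z$ relative to the uniform measure is $\mu=|f|^2$, where $f(z)$ is the normalized version of

$$
\sum_S\langle e|\bar S\rangle\sqrt{q^{|S|}(1-q)^{4m-|S|}}\;z^S .
$$

Here $|\bar S\rangle$ has $|\bar1\rangle$ on $S$ and $|\bar0\rangle$ elsewhere. By completeness of the measurement, the average of $|\hat f(S)|^2$ over outcomes is $q^{|S|}(1-q)^{4m-|S|}$. By (S3), the average of $\mathbb E[\mu\ln\mu]$ is at most $8mq$.

Let $K=\lfloor\sqrt m/100\rfloor$ and $\mu'=\mu\,\mathbf 1[\mu\le e^K]$. Since $u\ln u\ge-1$ for $u\geq 0$, Markov's inequality shows that the average mass of $\mu-\mu'$ is at most $(8mq+1)/K$. Under our assumptions, this is at most $0.05$.

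For the remaining part $\mu'$, we follow the argument of Ref. [22]. The image of $\mu'$ under $z\mapsto(z_iz_j)_{(i,j)}$ has the Fourier coefficients $\hat\mu'(S)$, where $S$ runs over unions of pairs. Changing $b$ negates all coordinates of this image. By the Cauchy–Schwarz inequality, the contribution of $\mu'$ to the total variation distance is at most

$$
\Big(\sum_{S\ne\emptyset,\ S\text{ a union of pairs}}\hat\mu'(S)^2\Big)^{1/2}. \tag{S24}
$$

A fixed set with $k$ left and $k$ right qubits, where $k\le m$, is a union of pairs with probability

$$
\binom mk\binom{2m}k^{-2}\le\binom{2m}k^{-1}\le\Big(\frac k{2m}\Big)^k .
$$

We have $\|\mu'\|_{L^{1+\lambda}}^2\le e^{2K\lambda}$. For $k\le K$, inequality (S2) with $\lambda=k/K$ therefore gives $\sum_{|S|=2k}\hat\mu'(S)^2\le(eK/k)^{2k}$. For $K<k\le m$, we use $\sum_S\hat\mu'(S)^2\le e^K$ and $\binom{2m}k\ge\binom{2m}K$. The square of (S24), averaged over the pairs, is thus at most

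$$
\sum_{k=1}^K\Big(\frac{e^2K^2}{2mk}\Big)^k+\Big(\frac{eK}{2m}\Big)^K\le0.05^2
$$

for large $m$. Adding the two contributions proves the lemma, and with it Result 2. ∎

## IV. Proof of Result 3

*Part (i).—* Construct $\hat\rho$ as in Sec. II with $t=1$. Let $h$ be $\mathrm{Tr}(\mathcal W^\dagger O\mathcal W\hat\rho)$, truncated to $[-1,1]$. Truncation does not increase the error. If $\eta_2\le c$, then Eq. (5) follows from (S20) with $p=2$ and from (S16). Otherwise we take $h=0$, and Eq. (5) holds after enlarging $C$.

*Part (ii).—* The $i$th factor of $g$ is $|\langle x_{2i-1}|x_{2i}\rangle|^2$. So $g$ is the expectation of a product of $d/2$ swaps on $d$ qubits.

Now consider a separable measurement on $N'$ qubits. At least half of the $d/2$ pairs of variables are encoded in at most $n=\lfloor4N'/d\rfloor$ qubits each. Let $m\ge d/4$ be the number of these pairs. By adding unused qubits, we may assume that each of their variables is encoded exactly $n$ times. Set all other variables to $1/2$.

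On the selected pairs, use the random inputs of Lemma S4 with $\sin^22\theta=1/m$. Then $g=1$ when $b=1$, and $g=(1-1/m)^m\le1/e$ when $b=-1$. The means of the measurement in the two cases differ by at least $1-1/e-0.2>0.4$. Since its outcomes lie in $[-1,1]$, the total variation distance exceeds $0.2$.

Lemma S4 therefore gives $q\sqrt m>c$. By (S23), $q\le n/(2m)$. Hence $n>2c\sqrt m\ge c\sqrt d$, and $N'\ge nd/4\ge c\,d^{3/2}/4$. ∎
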